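\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[Kolmogorov Superpositions of Fixed Width]{Approximate Kolmogorov Superpositions of Fixed Width with Nearly Linear Inner Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct Kolmogorov superpositions on $[0,1]^d$ with $d^2(2d+1)$ outer terms that approximate the unit ball of a H\"older space uniformly to any prescribed accuracy. The inner functions are strictly increasing polynomials, which depend on the accuracy but not on the target function, and every inner sum is arbitrarily close to the linear function $x_d$ in any prescribed $C^s$-norm. Hence the Vitushkin--Henkin obstruction to smooth superpositions has no quantitative form that is uniform over smooth nondegenerate inner maps. We also construct two fixed systems whose inner functions are all close to the identity. With $2d+1$ terms and $C^\infty$ inner functions, the superpositions are uniformly dense on a compact set of nearly full measure; with $13^d$ terms and bi-Lipschitz inner functions, they are uniformly dense on the whole cube. Finally, we show that the first result requires large outer functions. If these are bounded by a fixed power of the number $N$ of terms, and the inner maps are uniformly nondegenerate and bounded in $C^s$ for large $s$, then the order $N^{-\alpha/(d-1)}$ of ridge functions on the $\alpha$-H\"older ball cannot be improved.
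\end{abstract}

\maketitle

\section{Introduction}

The work of Kolmogorov and Arnold on Hilbert's thirteenth problem \cite{Arnold,Kolmogorov} culminated in the Kolmogorov superposition theorem: {\em for each $d\ge2$ one can fix continuous functions $\psi_{p,q}$ on $[0,1]$ so that any continuous $f$ on $Q=[0,1]^d$ takes the form}
\begin{equation}\label{KST}
f(\bs x)=\sum_{q=1}^{N}g_q\circ\Psi_q(\bs x),\qquad
\Psi_q(\bs x)=\sum_{p=1}^d\psi_{p,q}(x_p),
\end{equation}
{\em with $N=2d+1$ and continuous $g_q$.} We call $\psi_{p,q}$ the {\em inner functions}, $\Psi_q$ the {\em Kolmogorov maps}, $g_q$ the {\em outer functions}, and $N$ the {\em width}. For a system $\bs\Psi=(\Psi_q)$, let $\mathcal S(\bs\Psi)$ be the linear space of all sums \eqref{KST} with $g_q\in C(\R)$.

Later work has refined the representation \cite{Lorentz,Sprecher,Fridman,Kahane} and explored its use in neural networks \cite{GP,Kurkova,KAN}. Both lines of research meet the same obstacle. The inner functions can be Lipschitz \cite{Fridman}, but they cannot be continuously differentiable, even if one asks only for density. This follows from the theorem of Vitushkin and Henkin \cite{Henkin,VH}: {\em for finitely many fixed continuous functions $W_q$ and $C^1$-functions $\Psi_q$ on a square, the sums $\sum_qW_q\cdot(g_q\circ\Psi_q)$ with continuous $g_q$ are nowhere dense among the continuous functions.} By restriction to a face, $\mathcal S(\bs\Psi)$ is not dense in $C(Q)$ for any $C^1$-system in any dimension $d\ge2$; see also Kaufman \cite{Kaufman}.

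Attention has therefore turned to approximate versions, in which the system may change with the accuracy. In the versions of K\r{u}rkov\'a \cite{Kurkova} and of Igelnik and Parikh \cite{IP}, the width grows as the error decreases. Demb and Sprecher \cite{DS} asked whether the Kolmogorov maps can be smoothed without giving up the substance of Kolmogorov's method. Song, Cheng, Toscano and Wang \cite{SCTW} responded with strictly increasing $C^2$ inner functions for which
\begin{equation}\label{SCTW}
\Big\|f-\sum_{q=1}^Ng_q\circ\sum_{p=1}^d\lambda_p\psi_q(x_p)\Big\|_\infty=O(N^{-\alpha})
\end{equation}
for $\alpha$-H\"older $f$, $0<\alpha\le1$. Their Kolmogorov maps tend to $x_d$ uniformly as $N\to\infty$, but not in $C^1$: the slope of $\psi_q$ reaches the order $N$ in small gaps and is $O(N^{1-d})$ elsewhere. They suggest that such flatness is a natural effect of encoding $d$ variables in one. They also point out that the uniform derivative bounds claimed in \cite{IP} fail.

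Smoothness of the inner functions is a real restriction only when it comes with a normalization. Indeed, one can mollify Kolmogorov's inner functions at a small cost in accuracy, and then multiply them by a small constant, which the outer functions absorb. We exclude this by working in the class
\begin{equation}\label{class}
\mathcal K^s_M=\big\{\Psi\in C^s(Q):\ \|\Psi\|_{C^s}\le M,\ \ |\nabla\Psi|\ge1/M\ \text{on }Q\big\},
\end{equation}
where $M$ does not depend on the accuracy. The basic examples are linear maps, which lead to sums of ridge functions. Their sharp order of approximation for smoothness $\alpha$ is $N^{-\alpha/(d-1)}$; see \cite{Maiorov,Petrushev,GSSV}. We know of no better bound in the literature for the class \eqref{class}. The Vitushkin--Henkin theorem suggests that, at the very least, the width must tend to infinity as the error tends to zero.

The purpose of this paper is to show that it need not, and to identify the price. Our results are the following.
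\begin{itemize}
\item[(i)] {\em The width $N=d^2(2d+1)$ suffices for every accuracy.} Given $n,s\ge1$ and $\eta>0$, there are strictly increasing polynomial inner functions with $\|\Psi_q-x_d\|_{C^s}<\eta$ such that
\[
\dist\big(f,\mathcal S(\bs\Psi)\big)\le2^d\,\omega(f;1/n)\qquad\text{for all }f\in C(Q),
\]
where the distance is uniform and $\omega$ is the modulus of continuity. This is the main result, Theorem \ref{Main}.
\smallskip
\item[(ii)] {\em One fixed smooth system of width $2d+1$ suffices off a small set.} There are $C^\infty$ inner functions, all arbitrarily $C^s$-close to the identity, whose superpositions are dense in $C(E^d)$, where $E\subset[0,1]$ is compact and has measure as close to $1$ as prescribed. See Theorem \ref{Fixed}(a).
\smallskip
\item[(iii)] {\em Flat pieces are not needed.} There is a fixed system of width $13^d$, with all difference quotients of all inner functions in $[1-\eta,1+\eta]$, whose superpositions are dense in $C(Q)$. These inner functions are Lipschitz and cannot all be $C^1$. See Theorem \ref{Fixed}(b).
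\smallskip
\item[(iv)] {\em Outer functions of moderate size give only the ridge order.} If $|g_q|\le N^A$ with fixed $A\ge5$, and $\Psi_q\in\mathcal K_M^s$ with $M\ge\sqrt d$ and $s$ large, then the best worst-case error on the $\alpha$-H\"older ball has the exact order $N^{-\alpha/(d-1)}$. This holds even if the maps are chosen after $f$. See Theorem \ref{Barrier}.
\end{itemize}

Thus, in the class \eqref{class}, the answer to the question of Demb and Sprecher depends on the size of the outer functions. If the size is unrestricted, fixed width and independence of the target are compatible with an almost linear first layer. If the size is polynomial in the width, sufficiently smooth inner maps do no better than linear ones.

The paper proceeds as follows. In Section \ref{Sect2} we construct inner functions that simulate multiplication by a product of univariate weights. In Section \ref{Sect3} we separate hypercubes by quadratic phases and construct weighted superpositions with $d^2$ terms. Section \ref{Sect4} contains the proofs of (i)--(iv) and some concluding remarks.

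\section{Phase functions and construction of inner functions}\label{Sect2}

In this section, we show that a weight $w_1(x_1)\cdots w_d(x_d)$ can be hidden in $2d+1$ arbitrarily small perturbations of a Kolmogorov map.

Throughout, $d\ge2$, smooth means $C^\infty$, and $\|\cdot\|_{C^s}$ is the largest supremum norm of a derivative of order at most $s$. We write $\ee(t)=e^{2\pi\ii t}$. Inner functions are always real. Weights and outer functions may be complex in intermediate steps; real outer functions are obtained at the end by taking real parts.

Our building block is the real, smooth phase function
\begin{equation}\label{phase}
\vartheta(z)=2\operatorname{Im}\log(1+z),\qquad
e^{\ii\vartheta(z)}=\frac{1+z}{1+\bar z},\qquad z\in\mathbb C,\ |z|<1.
\end{equation}
For a small parameter $\nu>0$, we set
\begin{equation}\label{nodes}
\zeta_q=\ee\Big(\frac q{2d+1}\Big),\qquad
a_q=\frac{\zeta_q^{-d}}{(2d+1)\nu^d},\qquad 0\le q\le2d.
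\end{equation}

\begin{lemma}\label{Polar}
Let $G:\R\to\mathbb C$ be smooth, let $I$ be a compact interval, and let $R\ge1$. There is a constant $C=C(d,G,I,R)$ such that, with $\sigma_q=\sum_{p=1}^d\vartheta(\nu\zeta_qz_p)$,
\begin{equation}\label{polar}
\Big|\sum_{q=0}^{2d}a_q\,e^{\ii\sigma_q}G(v+t\sigma_q)-z_1\cdots z_d\,G(v)\Big|\le C(t+\nu)
\end{equation}
for all $v\in I$, $|z_p|\le R$, $0\le t\le1$ and $0<\nu\le1/(2R)$.
\end{lemma}

\begin{proof}
For complex $\xi$ with $|\xi|\le1/(2R)$, put
\[
\sigma(\xi)=\sum_{p=1}^d\vartheta(\xi z_p),\qquad
F(\xi)=e^{\ii\sigma(\xi)}G\big(v+t\sigma(\xi)\big).
\]
The function $F$ is jointly smooth in $(\xi,t,v,\bs z)$ on a neighborhood of the compact set under consideration. Taylor's formula therefore gives
\[
F(\xi)=\sum_{k+l\le d}F_{kl}(t,v,\bs z)\,\xi^k\bar\xi^{\,l}+O(|\xi|^{d+1}),
\]
with smooth coefficients and a uniform remainder. If $k+l\le d$, then $-2d\le k-l-d\le0$. Hence $\sum_q\zeta_q^{k-l-d}$ vanishes unless $(k,l)=(d,0)$, and
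\[
\sum_{q=0}^{2d}a_qF(\nu\zeta_q)=F_{d0}(t,v,\bs z)+O(\nu)=F_{d0}(0,v,\bs z)+O(t+\nu).
\]
For $t=0$, \eqref{phase} gives $F(\xi)=G(v)\prod_p(1+\xi z_p)/(1+\bar\xi\bar z_p)$. Its coefficient of $\xi^d\bar\xi^{\,0}$ is $G(v)z_1\cdots z_d$.
\end{proof}

\begin{definition}[{\bf Inner functions}]\label{Inner}
Let $\Phi(\bs x)=\sum_p\varphi_p(x_p)$ and $W(\bs x)=\prod_pw_p(x_p)$, where $\varphi_p:[0,1]\to\R$ and $w_p:[0,1]\to\mathbb C$ are smooth. For $\beta\ge1$ and small $\nu>0$, the inner functions attached to $(\Phi,W)$ are
\begin{equation}\label{inner}
\psi_{p,q}=\varphi_p+\frac1\beta\,\vartheta\big(\nu\zeta_q\,w_p\,e^{-\ii\beta\varphi_p}\big),\qquad1\le p\le d,\quad0\le q\le2d.
\end{equation}
\end{definition}

\begin{proposition}\label{Absorb}
Let $\mathcal G$ be a finite family of smooth functions $\R\to\mathbb C$, and let $s\ge1$ and $\gamma>0$. One can choose $\beta$ and $\nu$ in \eqref{inner} so that $\|\psi_{p,q}-\varphi_p\|_{C^s}<\gamma$ for all $p,q$, and
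\begin{equation}\label{absorb}
\Big\|W\cdot(G\circ\Phi)-\sum_{q=0}^{2d}g_q\circ\Psi_q\Big\|_\infty<\gamma,\qquad
g_q(v)=a_qe^{\ii\beta v}G(v),
\end{equation}
for every $G\in\mathcal G$.
\end{proposition}

\begin{proof}
Put $z_p=w_p(x_p)e^{-\ii\beta\varphi_p(x_p)}$. These numbers are bounded independently of $\beta$, and $\Psi_q=\Phi+\sigma_q/\beta$. Lemma \ref{Polar} with $v=\Phi(\bs x)$ and $t=1/\beta$ yields
\[
\sum_qg_q(\Psi_q)=e^{\ii\beta\Phi}\sum_qa_qe^{\ii\sigma_q}G\Big(\Phi+\frac{\sigma_q}\beta\Big)
=W\cdot G(\Phi)+O(\beta^{-1}+\nu),
\]
with a constant independent of $\bs x$, $\beta$ and $\nu$. We first fix a large $\beta$. Since $\vartheta(0)=0$, we then have $\|\psi_{p,q}-\varphi_p\|_{C^s}\to0$ as $\nu\to0$, and both assertions hold for small $\nu$.
\end{proof}

\begin{rem}
Recovering a coefficient of $\prod_p(1+\xi z_p)$ by interpolation is a device of Ben-Or from algebraic complexity (see \cite{NW}). The denominator in \eqref{phase} is there to keep the inner functions real. Note that $\nu$ is chosen last, so the weights may oscillate as fast as we like.
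\end{rem}

\section{Construction of outer functions and weighted superpositions}\label{Sect3}

In the classical constructions, a Kolmogorov map sends different hypercubes to disjoint intervals. A map that is $C^1$-close to $x_d$ cannot do this. In this section we let the images overlap, and we remove the contributions of the unwanted hypercubes by cancellation among $d$ terms.

\subsection{Geometric setup}
Fix $n\ge1$ and put $\mathcal J=\{0,\dots,n\}^{d-1}$. In the first $d-1$ variables we use shifted intervals and gaps, as in \cite{Kolmogorov,Kahane,SCTW}, but with only $d$ levels. For $0\le c\le d-1$, the intervals of level $c$ are
\begin{equation}\label{intervals}
I_c^j=\Big\{x\in[0,1]:\ j-1+\frac1{4d}\le nx-\frac cd\le j-\frac1{4d}\Big\},\qquad0\le j\le n.
\end{equation}
They are disjoint, and $|x-j/n|\le1/n$ on $I_c^j$. Every other point of $[0,1]$ lies in a gap, where $\dist(nx-c/d,\Z)<1/(4d)$. The hypercubes of level $c$ are $\bs C_c^{\bs j}=I_c^{j_1}\times\dots\times I_c^{j_{d-1}}$, $\bs j\in\mathcal J$.

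Choose a smooth $1$-periodic function $\tau:\R\to\mathbb C$ with $|\tau|\le1$ such that $\tau(t)=\ee(c/d)$ whenever $|t-c/d|\le1/(4d)$. Define
\[
\chi_c(x)=1-\ee(-c/d)\,\tau(nx),\qquad X_c(\bs x)=\prod_{p=1}^{d-1}\chi_c(x_p).
\]
Then $X_c(\bs x)=0$ unless $\bs x'=(x_1,\dots,x_{d-1})$ lies in a hypercube of level $c$. Moreover, $X_c$ is a polynomial in $\ee(-c/d)$ of degree at most $d-1$ with constant term $1$. Thus
\begin{equation}\label{unity}
\frac1d\sum_{c=0}^{d-1}X_c=1,\qquad|X_c|\le2^{d-1}.
\end{equation}

In the last variable, we take smooth $b_0,\dots,b_n:\R\to[0,1]$ with sum $1$ on $[0,1]$, such that $b_l(x)=0$ for $|x-l/n|\ge1/n$. For $\bs k\in\mathcal J$ and $0\le l\le n$, put
\begin{equation}\label{basis}
U_{\bs k,l}(\bs x)=\frac{b_l(x_d)}d\sum_{c=0}^{d-1}X_c(\bs x)\,\mathbf 1_{\bs C_c^{\bs k}}(\bs x'),\qquad
\bs x_{\bs k,l}=\frac{(\bs k,l)}n.
\end{equation}
By \eqref{unity}, these functions form a complex partition of unity on $Q$:
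\begin{equation}\label{basisprop}
\sum_{\bs k,l}U_{\bs k,l}=1,\qquad\sum_{\bs k,l}|U_{\bs k,l}|\le2^{d-1},\qquad
U_{\bs k,l}(\bs x)=0\ \text{ if }\ |\bs x-\bs x_{\bs k,l}|_\infty>\frac1n.
\end{equation}

\subsection{Separation of hypercubes by quadratic phases}
We attach a real label $K_{\bs j}$, additive in the coordinates of $\bs j$, to each hypercube. The $m$-th outer function will see only the number $u+mK_{\bs j}$, where the shift $u$ comes from the last variable and is arbitrary. The next lemma recovers $\bs j$ from $d$ such numbers, using coefficients that depend on $u$ alone.

\begin{lemma}\label{Separate}
For every $\gamma>0$ there are real numbers $\kappa_{p,0}<\dots<\kappa_{p,n}$, $1\le p\le d-1$, such that the labels $K_{\bs j}=\sum_{p=1}^{d-1}\kappa_{p,j_p}$ satisfy
\begin{equation}\label{separate}
\bigg|\frac1d\sum_{m=1}^d\ee\Big(\frac{u^2}m\Big)\,\ee\Big(-\frac{(u+mK_{\bs j}-mK_{\bs k})^2}m\Big)-\mathbf 1_{\{\bs j=\bs k\}}\bigg|\le\gamma
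\end{equation}
for all $u\in\R$ and all $\bs j,\bs k\in\mathcal J$.
\end{lemma}

\begin{proof}
With $\Delta=K_{\bs j}-K_{\bs k}$, the average in \eqref{separate} equals
\begin{equation}\label{square}
\ee(-2u\Delta)\cdot\frac1d\sum_{m=1}^d\ee(-m\Delta^2).
\end{equation}
This is $1$ if $\bs j=\bs k$. For $\bs j\ne\bs k$, we shall place $\Delta^2$ close to a nonzero multiple of $1/d$ modulo $1$.

Let $R=(d-1)(n+1)$, let $L$ be a positive multiple of $2d$, and set
\[
\theta=\frac1{2d}\sum_{r=1}^RL^{-2^{r+1}},\qquad y_a=\sqrt\theta\,L^{2^a},\qquad1\le a\le R.
\]
Then
\[
y_ay_b=\frac1{2d}\sum_{r=1}^RL^{2^a+2^b-2^{r+1}}.
\]
An exponent in this sum is zero exactly when $a=b=r$. The terms with positive exponents contribute an integer, and those with negative exponents contribute at most $R/L$. Hence
\begin{equation}\label{gram}
\dist\Big(y_ay_b-\frac{\mathbf 1_{\{a=b\}}}{2d},\ \Z\Big)\le\frac RL.
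\end{equation}
Take $\kappa_{p,j}=y_{(p-1)(n+1)+j+1}$. Suppose that $\bs j$ and $\bs k$ differ in exactly $H$ coordinates, $1\le H\le d-1$. Then $\Delta$ is a sum, with signs, of $2H$ distinct numbers $y_a$. Expanding the square and using \eqref{gram}, we get
\[
\dist\big(\Delta^2-H/d,\ \Z\big)\le4d^2R/L.
\]
Since $\sum_{m=1}^d\ee(-mH/d)=0$, the modulus of \eqref{square} is at most $8\pi d^3R/L$. It remains to take $L$ large.
\end{proof}

\begin{rem}
The situation resembles private information retrieval \cite{CGKS}, where each of several servers receives a masked index. The average over roots of unity in \eqref{square} is the decoding rule of matching vector codes \cite{Efremenko,DGY}. Their decoder, however, multiplies by a character such as $\ee(-2uK_{\bs j})$, which couples the mask with the index and is not a product weight. The quadratic phases remove this coupling, by the same completion of the square as in Bluestein's chirp transform \cite{Bluestein}.
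\end{rem}

\subsection{Construction of the weighted superpositions}
Fix $\gamma>0$ and labels as in Lemma \ref{Separate}. For $p\le d-1$, let $T_{p,c}$ be a smooth nondecreasing function on $[0,1]$ that equals $\kappa_{p,j}$ on $I_c^j$ for every $j$.

\begin{definition}[{\bf Maps, weights and outer functions}]\label{Outer}
For $\delta>0$, $0\le c\le d-1$ and $1\le m\le d$, we set
\begin{align*}
\Phi_{c,m}(\bs x)&=x_d+m\delta\sum_{p=1}^{d-1}T_{p,c}(x_p),\\
W_{c,m}(\bs x)&=\frac1{d^2}\,X_c(\bs x)\,\ee\Big(\frac{x_d^2}{m\delta^2}\Big),\\
G_m^{\bs k,l}(v)&=b_l(v)\,\ee\Big(-\frac{(v/\delta-mK_{\bs k})^2}m\Big).
\end{align*}
\end{definition}

Each $W_{c,m}$ is a product of smooth univariate functions. As the functions $T_{p,c}$ do not depend on $\delta$, we have, for every $s$,
\begin{equation}\label{nearlinear}
\|\Phi_{c,m}-x_d\|_{C^s}\to0\qquad\text{as }\delta\to0.
\end{equation}

\begin{proposition}\label{Weighted}
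For all sufficiently small $\delta$ and all $\bs k,l$,
\begin{equation}\label{weighted}
\Big\|U_{\bs k,l}-\sum_{c=0}^{d-1}\sum_{m=1}^dW_{c,m}\cdot\big(G_m^{\bs k,l}\circ\Phi_{c,m}\big)\Big\|_\infty<2^d\gamma.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\bs x\in Q$ and $c$. If $\bs x'$ lies in no hypercube of level $c$, then $X_c(\bs x)=0$, and this level contributes neither to $U_{\bs k,l}(\bs x)$ nor to the double sum.

Otherwise $\bs x'\in\bs C_c^{\bs j}$ for a unique $\bs j$. With $u=x_d/\delta$, we have
\[
\Phi_{c,m}(\bs x)/\delta=u+mK_{\bs j},\qquad|b_l(\Phi_{c,m}(\bs x))-b_l(x_d)|\le C\delta,
\]
where $C$ is independent of $\delta$ and $\bs x$. Lemma \ref{Separate} now gives
\[
\Big|\sum_{m=1}^dW_{c,m}(\bs x)\,G_m^{\bs k,l}(\Phi_{c,m}(\bs x))-\frac{b_l(x_d)}dX_c(\bs x)\mathbf 1_{\{\bs j=\bs k\}}\Big|
\le\frac{2^{d-1}}d(\gamma+C\delta).
\]
Summing over $c$ proves \eqref{weighted} as soon as $C\delta<\gamma$.
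\end{proof}

\section{Main approximation results and the size of outer functions}\label{Sect4}

In this section, we combine the two constructions to prove the main result. We then treat inner functions close to the identity, and determine what remains possible when the outer functions have moderate size.

\subsection{Main result}
Let $\omega(f;h)=\sup\{|f(\bs x)-f(\bs y)|:\bs x,\bs y\in Q,\ |\bs x-\bs y|_\infty\le h\}$.

\begin{theorem}\label{Main}
Let $d\ge2$ and $N=d^2(2d+1)$. For all integers $n,s\ge1$ and every $\eta>0$, there are real polynomials $\psi_{p,q}$, $1\le p\le d$, $1\le q\le N$, with
\begin{equation}\label{mainclose}
\psi_{p,q}'>0\ \text{ on }[0,1],\qquad\|\Psi_q-x_d\|_{C^s(Q)}<\eta,
\end{equation}
that have the following property. For every real $f\in C(Q)$ there are real polynomials $g_q$, depending linearly on the values of $f$ on the grid $\{0,1/n,\dots,1\}^d$, such that
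\begin{equation}\label{mainerror}
\Big\|f-\sum_{q=1}^Ng_q\circ\Psi_q\Big\|_\infty\le2^d\,\omega(f;1/n).
\end{equation}
\end{theorem}

\begin{proof}
Take $\gamma=2^{-d}(n+1)^{-d-1}$. By \eqref{nearlinear} and Proposition \ref{Weighted}, we can fix $\delta$ so that $\|\Phi_{c,m}-x_d\|_{C^s}<\eta$ and \eqref{weighted} holds. These are finitely many strict inequalities. They persist when we add a sufficiently small positive multiple of $x_1+\dots+x_{d-1}$ to each $\Phi_{c,m}$, keeping $W_{c,m}$ and $G_m^{\bs k,l}$ unchanged. After this, every univariate summand of $\Phi_{c,m}$ has a positive derivative on $[0,1]$.

Apply Proposition \ref{Absorb}, with a sufficiently small tolerance, to each of the $d^2$ pairs $(\Phi_{c,m},W_{c,m})$ and the finite family $\{G_m^{\bs k,l}\}_{\bs k,l}$. This produces $N$ smooth Kolmogorov maps satisfying \eqref{mainclose}, and smooth complex functions $g_q^{\bs k,l}$ with
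\begin{equation}\label{tildeU}
\|U_{\bs k,l}-\widetilde U_{\bs k,l}\|_\infty<(n+1)^{-d-1},\qquad
\widetilde U_{\bs k,l}=\sum_{q=1}^Ng_q^{\bs k,l}\circ\Psi_q.
\end{equation}
Conditions \eqref{mainclose} and \eqref{tildeU} are stable under $C^s$-small changes of the inner functions, so we may take these to be polynomials. By Weierstrass' theorem on the ranges of the $\Psi_q$, we may then take the $g_q^{\bs k,l}$ to be polynomials too. Nothing so far depends on $f$.

Given $f$, put $F_{\bs k,l}=f(\bs x_{\bs k,l})-f(\bs0)$ and
\[
g_q=\frac{f(\bs0)}N+\sum_{\bs k,l}F_{\bs k,l}\operatorname{Re}g_q^{\bs k,l}.
\]
Write $\omega=\omega(f;1/n)$, so that $|F_{\bs k,l}|\le n\omega$. By \eqref{basisprop}, the error $f-\sum_qg_q\circ\Psi_q$ is the real part of
\[
\sum_{\bs k,l}\big(f-f(\bs x_{\bs k,l})\big)U_{\bs k,l}+\sum_{\bs k,l}F_{\bs k,l}\big(U_{\bs k,l}-\widetilde U_{\bs k,l}\big).
\]
The first sum is bounded by $2^{d-1}\omega$, again by \eqref{basisprop}. The second has $(n+1)^d$ terms and is bounded by $\omega$, by \eqref{tildeU}. This proves \eqref{mainerror}.
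\end{proof}

We add three comments on this result.
\begin{itemize}
\item[(i)] For $\alpha$-H\"older functions with $0<\alpha\le1$, the error is $O(n^{-\alpha})$. In contrast to \eqref{SCTW}, the resolution $n$ affects neither the width nor the derivative bounds. In particular, for small $\eta$ all the maps belong to $\mathcal K_2^s$.
\smallskip
\item[(ii)] By the Vitushkin--Henkin theorem, every $C^1$-system has a positive worst-case error on the unit Lipschitz ball. Theorem \ref{Main} shows that, for width $d^2(2d+1)$, the infimum of this error is zero in every $C^\infty$-neighborhood of the system $(x_d,\dots,x_d)$. That system itself represents only functions of $x_d$.
\smallskip
\item[(iii)] It is the whole map $\Psi_q$ that is uniformly nondegenerate. For $p<d$, the inner functions are small and still resemble staircases on their own scale. The next subsection removes this feature, at some cost.
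\end{itemize}

\subsection{Inner functions close to the identity}
The two systems below depend neither on the target nor on the accuracy.

\begin{theorem}\label{Fixed}
Let $d\ge2$, $s\ge1$ and $0<\eta<1$.
\begin{itemize}
\item[\rm(a)] There are a compact set $E\subset[0,1]$ of measure greater than $1-\eta$ and a system $\bs\Psi$ of width $2d+1$, with smooth inner functions satisfying $\|\psi_{p,q}-\id\|_{C^s}<\eta$, such that the restrictions of $\mathcal S(\bs\Psi)$ are dense in $C(E^d)$.
\item[\rm(b)] There is a system $\bs\Psi$ of width $13^d$, in which every $\psi_{p,q}-\id$ has Lipschitz constant at most $\eta$, such that $\mathcal S(\bs\Psi)$ is dense in $C(Q)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $w^{(1)},w^{(2)},\dots$ be a list of monomials in which each monomial occurs infinitely often. In both parts it suffices to approximate $w^{(j)}$ within $1/j$ for every $j$, and complex outer functions are allowed.

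\smallskip
(a) We construct finite unions of closed intervals $[0,1]=E_0\supset E_1\supset\cdots$ and smooth real functions $\rho^{(j)}_{p,q}$, $0\le q\le2d$, starting from $\rho^{(0)}_{p,q}=0$. Each $\rho^{(j)}_{p,q}$ will be constant and rational on each component of $E_j$. Put $\Psi_q^{(j)}=\sum_p(x_p+\rho^{(j)}_{p,q}(x_p))$. At step $j$ we also choose continuous functions $g^{(j)}_q$, in such a way that
\begin{equation}\label{induct}
\Big|w^{(l)}-\sum_{q=0}^{2d}g_q^{(l)}\circ\Psi_q^{(j)}\Big|<\frac1l\quad\text{on }E_j^d,\qquad1\le l\le j.
\end{equation}

Suppose that step $j-1$ is complete, and write $w^{(j)}=\prod_pw_p(x_p)$. By rationality, there is $\beta\ge1$ with $\beta\rho^{(j-1)}_{p,q}\in2\pi\Z$ on $E_{j-1}$ for all $p,q$. Choose a smooth staircase $T:[0,1]\to[0,1]$ that is constant on each component of the complement of a finite union $V$ of open intervals, where $|V|<2^{-j}\eta$. Set $z_p=w_p(T)e^{-\ii\beta T}$. We can take $T$ so close to the identity that
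\begin{equation}\label{stair}
\Big|w^{(j)}(\bs x)-\prod_{p=1}^de^{\ii\beta x_p}z_p(x_p)\Big|<\frac1{2j}\qquad\text{on }Q.
\end{equation}
With the notation \eqref{nodes}, define
\[
E_j=E_{j-1}\setminus V,\qquad
\rho^{(j)}_{p,q}=\rho^{(j-1)}_{p,q}+\frac1\beta\vartheta(\nu\zeta_qz_p),\qquad
g_q^{(j)}(v)=a_qe^{\ii\beta v}.
\]
On $E_j^d$ the old perturbations do not affect $e^{\ii\beta\Psi_q^{(j)}}$. Hence Lemma \ref{Polar}, with $G=1$ and $t=0$, gives there
\[
\sum_qg_q^{(j)}\circ\Psi_q^{(j)}=\prod_pe^{\ii\beta x_p}z_p(x_p)+O(\nu).
\]
For small $\nu$, this and \eqref{stair} give \eqref{induct} for $l=j$. For small $\nu$ the strict inequalities with $l<j$ also persist, and
\begin{equation}\label{cauchy}
\|\rho^{(j)}_{p,q}-\rho^{(j-1)}_{p,q}\|_{C^{s+j}}<2^{-j}\eta.
\end{equation}
The functions $\rho^{(j)}_{p,q}$ are constant on each of the finitely many components of $E_j$. Adding small multiples of smooth bump functions makes these constants rational and preserves \eqref{induct} and \eqref{cauchy}. This completes the step.

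By \eqref{cauchy}, the functions $\id+\rho^{(j)}_{p,q}$ converge with all derivatives to functions $\psi_{p,q}$ with $\|\psi_{p,q}-\id\|_{C^s}<\eta$. The set $E=\bigcap_jE_j$ has measure greater than $1-\eta$. Letting $j\to\infty$ in \eqref{induct} proves (a).

\smallskip
(b) Call a family $\rho=(\rho_{p,r})$ of smooth real functions, $1\le p\le d$, $1\le r\le8$, {\em admissible} if $\sum_r|\rho_{p,r}'|<\eta$ on $[0,1]$ for each $p$. For the variable $x_p$ we use the thirteen inner functions
\begin{equation}\label{thirteen}
\id,\qquad\id+\rho_{p,r}\quad(1\le r\le8),\qquad\id+\rho_{p,2l-1}+\rho_{p,2l}\quad(1\le l\le4).
\end{equation}
Choosing one of them for each $p$ in all possible ways gives $13^d$ Kolmogorov maps. We claim that, given a monomial $w=\prod_pw_p(x_p)$ and $\gamma>0$, every admissible family can be uniformly approximated by admissible families for which some superposition is at distance less than $\gamma$ from $w$.

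Divide $[0,1]$ into intervals of a small length $h$. Replace the values of $\rho_{p,r}$ at the nodes by nearby rational numbers, so that on each interval the increments $\Delta_{p,r}$ still satisfy $\sum_r|\Delta_{p,r}|<\eta h$. For each $p$, the interior of the interval then contains eight disjoint closed subintervals with lengths greater than $|\Delta_{p,r}|/\eta$. Let the $r$-th function make its whole increment on the $r$-th subinterval, smoothly, monotonically and with slope of modulus less than $\eta$. This changes the family by $O(h)$ and keeps it admissible. For each $p$ there are now disjoint compact sets $J_{p,1},\dots,J_{p,8}$ such that $\rho_{p,r}$ takes finitely many values off $J_{p,r}$, all of them rational. Choose $\beta>0$ with $\beta\rho_{p,r}\in2\pi\Z$ off $J_{p,r}$ for all $p,r$.

Fix $p$, and omit it from the notation except in $w_p$. The four sets $A_l=J_{2l-1}\cup J_{2l}$ are disjoint. Taking sines and cosines of suitable smooth functions, we find smooth real $\phi_l$ that vanish on $A_l$ and satisfy $\phi_1^2+\phi_2^2=\phi_3^2+\phi_4^2=1$. With $z(x)=w_p(x)e^{-\ii\beta x}$, put
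\[
v_{2l-1}=\phi_l,\qquad
v_{2l}=\begin{cases}\phi_l\operatorname{Re}z,&l=1,2,\\ \phi_l\operatorname{Im}z,&l=3,4,\end{cases}
\qquad\tilde\rho_r=\rho_r+\frac\nu\beta\,v_r.
\]
The family $\tilde\rho$ is admissible for small $\nu$. Consider
\[
D_l=-\nu^{-2}\big(e^{\ii\beta\tilde\rho_{2l-1}}-1\big)\big(e^{\ii\beta\tilde\rho_{2l}}-1\big).
\]
On $J_{2l-1}$ the second factor is exactly zero, because $v_{2l}=0$ and $\beta\rho_{2l}\in2\pi\Z$ there. Likewise the first factor is zero on $J_{2l}$. So $D_l=0=v_{2l-1}v_{2l}$ on $A_l$, while $D_l=v_{2l-1}v_{2l}+O(\nu)$ off $A_l$. Consequently,
\[
e^{\ii\beta x}\big(D_1+D_2+\ii D_3+\ii D_4\big)=w_p(x)+O(\nu)\qquad\text{uniformly on }[0,1].
\]
The left-hand side is a linear combination, with constant coefficients, of the functions $e^{\ii\beta\psi}$, where $\psi$ runs through the list \eqref{thirteen} for $\tilde\rho$. The product over $p$ is thus a linear combination of the functions $e^{\ii\beta\Psi_q}$, and it equals $w+O(\nu)$. This proves the claim.

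Starting from $\rho=0$, apply the claim successively with $w=w^{(j)}$ and $\gamma=1/j$. At step $j$, make the uniform change smaller than $2^{-j}$, and so small that the finitely many earlier strict inequalities persist with their outer functions unchanged. The families converge uniformly. The limit satisfies $\sum_r|\rho_{p,r}(x)-\rho_{p,r}(y)|\le\eta|x-y|$, and its superpositions approximate each $w^{(j)}$ within $1/j$.
\end{proof}

\begin{rem}
By the Vitushkin--Henkin theorem, the set $E$ in (a) cannot contain an interval, and the inner functions in (b) cannot all be $C^1$. Letting the functions vary one at a time under a common slope bound is in the spirit of the Lipschitz versions of Kolmogorov's theorem \cite{Fridman,Kahane}.
\end{rem}

\begin{corollary}\label{Cor}
Let $\mathcal F\subset C(Q)$ be compact, and let $s\ge1$, $\varepsilon>0$ and $0<\eta<1$.
\begin{itemize}
\item[\rm(a)] Some system of width $(2d+1)^2$, with smooth inner functions and $\|\psi_{p,q}-\id\|_{C^s}<\eta$, approximates every $f\in\mathcal F$ within $\varepsilon$ in $L^2(Q)$.
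\item[\rm(b)] Some system of width $13^d$, with polynomial inner functions and $|\psi_{p,q}'-1|\le\eta$ on $[0,1]$, approximates every $f\in\mathcal F$ within $\varepsilon$ uniformly on $Q$.
\end{itemize}
\end{corollary}

\begin{proof}
By compactness we may assume that $\mathcal F$ is finite. For (a), use Theorem \ref{Fixed}(a) with a small $\eta'<\eta$. For each $f$ choose a superposition $S_f$ with smooth outer functions and $|f-S_f|<\varepsilon/2$ on $E^d$. This inequality holds on $V^d$ for some neighborhood $V$ of $E$ in $[0,1]$. Take a smooth $\chi$ with $\mathbf 1_E\le\chi\le\mathbf 1_V$, and let $W=\prod_p\chi(x_p)$. Then
\[
\|f-WS_f\|_{L^2}\le\varepsilon/2+\|f\|_\infty\sqrt{d\eta'}<\varepsilon
\]
if $\eta'$ is small enough. Now apply Proposition \ref{Absorb} to each of the $2d+1$ terms of $WS_f$. For (b), replace the inner functions of Theorem \ref{Fixed}(b) by their Bernstein polynomials of high degree. These converge uniformly and preserve the bounds on difference quotients.
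\end{proof}

\subsection{The size of the outer functions}
The coefficients $a_q$ in \eqref{nodes} are very large. We now show that large outer functions cannot be avoided. For $\alpha>0$, let $\mathcal U^\alpha$ be the unit ball of the H\"older space $C^{k,\alpha-k}(Q)$, where $k=\lceil\alpha\rceil-1$. Define
\[
\mathcal E(N,B)=\sup_{f\in\mathcal U^\alpha}\inf\Big\{\Big\|f-\sum_{q=1}^Ng_q\circ\Psi_q\Big\|_\infty:\ \Psi_q\in\mathcal K_M^s,\ g_q\in C(\R),\ |g_q|\le B\Big\}.
\]
Here the maps $\Psi_q$ may depend on $f$, and they need not be sums of univariate functions.

\begin{theorem}\label{Barrier}
Let $d\ge2$, $\alpha>0$ and $M\ge\sqrt d$, and let $s$ be an integer with $\mu:=s/d-d-1-\alpha>0$. There is $c=c(d,\alpha,s,M)>0$ such that
\begin{equation}\label{lower}
\mathcal E(N,B)\ge c\,\min\big\{N^{-\alpha/(d-1)},\ B^{-\alpha/\mu}\big\},\qquad N,B\ge1.
\end{equation}
If $A\ge5$ and $\mu\ge A(d-1)$, then
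\begin{equation}\label{exact}
\mathcal E(N,N^A)\asymp N^{-\alpha/(d-1)},
\end{equation}
and this order is attained by linear maps $\Psi_q$ that are independent of $f$.
\end{theorem}

\begin{proof}
The lower bound combines Fourier decay, used qualitatively in \cite{Kaufman}, with a count of sign vectors, as in \cite{Maiorov}. Constants depend only on $d,\alpha,s,M$, and $\|\cdot\|_2$ is the norm of $L^2(Q)$.

\smallskip
{\em Step 1: test functions.} Divide $[1/3,2/3]^d$ into $D=n^d$ equal cubes. Place in each a rescaled copy $h_k$ of a fixed nonzero smooth real bump supported in the interior of the cube. Let $\mathcal W$ be the real span of the $h_k$. For a suitable $c_0>0$, the functions
\[
f_{\bs\epsilon}=c_0n^{-\alpha}\sum_{k=1}^D\epsilon_kh_k,\qquad\bs\epsilon\in\{-1,1\}^D,
\]
belong to $\mathcal U^\alpha$. They have a common norm $\|f_{\bs\epsilon}\|_2=\varrho=c_1n^{-\alpha}$, and $\|\nabla f_{\bs\epsilon}\|_2\le Cn\varrho$. Let $\Pi$ be the orthogonal projection onto the span of the functions $\ee(\bs\xi\cdot\bs x)$ with $\bs\xi\in\Z^d$, $|\bs\xi|\le\Lambda n$. By Parseval's identity we can fix a constant $\Lambda\ge1$ such that
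\begin{equation}\label{proj}
\|f_{\bs\epsilon}-\Pi f_{\bs\epsilon}\|_2\le\varrho/8.
\end{equation}
We also fix a smooth $\phi:Q\to[0,1]$, supported in the interior of $Q$, that equals $1$ on $[1/3,2/3]^d$.

\smallskip
{\em Step 2: reduction to finitely many subspaces.} Let $\Psi\in\mathcal K_M^s$ and $|g|\le B$. After changing $g$ outside $[-M,M]$, we may assume that it is continuous, $4M$-periodic and still bounded by $B$. Let $g^\circ$ be the part of its Fourier series with frequencies $|j|\le J=\lceil8M^2\Lambda n\rceil$. For $|j|>J$ and $|\bs\xi|\le\Lambda n$, the phase
\[
\Theta(\bs x)=\Psi(\bs x)/(4M)-\bs\xi\cdot\bs x/j
\]
satisfies $|\nabla\Theta|\ge1/(8M^2)$ and $\|\Theta\|_{C^s}\le C$. Integrating by parts $s-1$ times along the field $\nabla\Theta/|\nabla\Theta|^2$, we get $|\int_Q\phi\,\ee(j\Theta)|\le C|j|^{1-s}$.

The function $g-g^\circ$ is the uniform limit of its Fej\'er means, whose coefficients are bounded by $B$ and vanish for $|j|\le J$. Each of the $O(n^d)$ Fourier coefficients of $\phi\cdot((g-g^\circ)\circ\Psi)$ retained by $\Pi$ is therefore at most $CBn^{2-s}$ in modulus. Since $s\ge d\ge2$,
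\begin{equation}\label{high}
\big\|\Pi\big(\phi\cdot((g-g^\circ)\circ\Psi)\big)\big\|_2\le CBn^{d/2+2-s}\le CBn^{2-s/d}.
\end{equation}
By \cite{KT}, a ball of $C^s(Q)$ has, for $0<t\le1$, a uniform $t$-net with at most $\exp(Ct^{-d/s})$ elements. Fix such a net for the ball of radius $M$ with $t=n^{-s/d}$, and let $\widetilde\Psi$ be an element within $t$ of $\Psi$. As $g^\circ$ has Lipschitz constant at most $CBn^2$,
\begin{equation}\label{net}
\|g^\circ\circ\Psi-g^\circ\circ\widetilde\Psi\|_\infty\le CBn^{2-s/d}.
\end{equation}

For each $N$-tuple $(\widetilde\Psi_q)$ from the net, form the complex span of the functions $\Pi(\phi\,\ee(j\widetilde\Psi_q/(4M)))$, $|j|\le J$, $1\le q\le N$. This gives a family $\mathcal V$ of at most $e^{CNn}$ spaces, each of real dimension at most $CNn$. By \eqref{high} and \eqref{net}, for every superposition $S$ allowed in $\mathcal E(N,B)$, the function $\Pi(\phi S)$ is within $CNBn^{2-s/d}$ of a space in $\mathcal V$, in the norm $\|\cdot\|_2$.

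Now take
\begin{equation}\label{choice}
n=\big\lceil C_*\max\{N^{1/(d-1)},B^{1/\mu}\}\big\rceil
\end{equation}
with a large constant $C_*$. Then $N\le n^{d-1}$, and the last distance is at most $CBn^{-\alpha-\mu}\le\varrho/4$. Suppose that $\|f_{\bs\epsilon}-S\|_2\le\varrho/8$. Since $\phi f_{\bs\epsilon}=f_{\bs\epsilon}$, \eqref{proj} gives $\|f_{\bs\epsilon}-\Pi(\phi S)\|_2\le\varrho/4$. Hence $f_{\bs\epsilon}$ is within $\varrho/2$ of some $V\in\mathcal V$.

\smallskip
{\em Step 3: counting.} Project $V$ onto $\mathcal W$, orthogonally for the real inner product, and identify $\mathcal W$ with $\R^D$ by the similarity $f_{\bs\epsilon}\mapsto\bs\epsilon$. Then $\bs\epsilon$ is within $\sqrt D/2$ of a subspace $V'\subset\R^D$ of dimension $m\le CNn$, so its projection onto $V'$ has length at least $\sqrt{3D}/2$. The unit sphere of $V'$ has a $\frac12$-net of at most $5^m$ unit vectors, and one of them, say $\bs v$, satisfies $\bs\epsilon\cdot\bs v\ge\sqrt{3D}/4$. For a fixed unit vector, Hoeffding's inequality bounds the proportion of such sign vectors by $e^{-3D/32}$.

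The proportion of the $f_{\bs\epsilon}$ that can be approximated within $\varrho/8$ is thus at most $\exp(CNn-3n^d/32)$. This is less than $1$ if $C_*$ is large. Therefore $\mathcal E(N,B)\ge\varrho/8$, and \eqref{lower} follows from \eqref{choice}. The lower bound in \eqref{exact} is a special case.

\smallskip
{\em Step 4: the upper bound.} This is the known estimate for ridge functions, in which we keep track of the size. Let $\mathbb B$ be the unit ball of $\R^d$. By extension and Jackson's theorem, for $f\in\mathcal U^\alpha$ there is a polynomial $P$ of degree at most $n$ with $|P|\le C$ on $\mathbb B$ and $|f(\bs x)-P(\bs x/\sqrt d)|\le Cn^{-\alpha}$ on $Q$. Let $C_k$ be the Gegenbauer polynomial of degree $k$ and index $d/2$, so that $|C_k|\le C_k(1)\le(k+1)^{d-1}$ on $[-1,1]$. With both measures normalized to have mass one, Petrushev's expansion \cite[\S3]{Petrushev} reads
\[
P(\bs y)=\int_{\mathbb S^{d-1}}\sum_{k=0}^n\frac{2k+d}d\Big(\int_{\mathbb B}P(\bs z)\,C_k(\bs\xi\cdot\bs z)\,d\bs z\Big)C_k(\bs\xi\cdot\bs y)\,d\bs\xi.
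\]
The integrand is a polynomial of degree at most $2n$ in $\bs\xi$. On the sphere, such polynomials form a space of dimension $O(n^{d-1})$. By Carath\'eodory's theorem, the outer integral equals a convex combination of the values at no more than $C'n^{d-1}$ points $\bs\xi_q$, chosen independently of $P$ and $\bs y$.

This writes $P(\bs x/\sqrt d)$ as a superposition with the maps $\bs\xi_q\cdot\bs x\in\mathcal K_M^s$. The outer functions are bounded by $Cn^{2d}$ on $[-\sqrt d,\sqrt d]$, and we extend them by constants. For large $N$, take the largest $n$ with $C'n^{d-1}\le N$. Then $Cn^{2d}=O(N^4)$ is at most $N^A$, and the error is $O(N^{-\alpha/(d-1)})$. For bounded $N$, take $g_q=0$.
\end{proof}

In particular, suppose that the width is fixed and $\mu>0$. By \eqref{lower}, a sufficiently small error $\varepsilon$ on $\mathcal U^\alpha$ forces $B\ge(c/\varepsilon)^{\mu/\alpha}$. If the maps are uniformly nondegenerate and bounded in every $C^s$, which Theorem \ref{Main} permits, the outer functions must therefore grow faster than every power of $1/\varepsilon$.

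\subsection{Concluding remarks}
The obstruction to smooth Kolmogorov superpositions is usually attributed to smoothness alone. For approximation of a H\"older ball, the results above show that it also depends on the size of the outer functions. Nearly linear maps achieve any accuracy at fixed width, through cancellation among large terms. When the terms have polynomial size and the maps are smooth enough, the curse of dimensionality returns in the form known for ridge functions. For two-layer Kolmogorov--Arnold networks \cite{KAN} of width at least $d^2(2d+1)$, no positive lower bound on the error can rest only on the width and on bounds of the type \eqref{class}. The same cancellation makes our constructions ill-conditioned, and we do not propose them as numerical methods.

Two questions remain open. We have not determined the least possible widths. Nor do we know whether a fixed width gives arbitrary {\em uniform} accuracy on the {\em whole} cube when {\em all} inner functions are close to the identity in $C^s$ with $s\ge2$. Corollary \ref{Cor} provides this with control of first derivatives only, or for every $s$ with the error measured in $L^2$.

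\end{document}
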